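# The size of the trees in a copula forest

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Copula Recursive Tree (CORT) forest is a mixture of piecewise constant copula densities. We determine how many leaves its trees need when the number of trees is unrestricted. Up to factors polynomial in the dimension $d$, the least number of leaves per tree with which forests converge to a given copula density equals the least surface area of a stack of boxes representing that density. With $N$ leaves per tree, the worst-case $L^p$ error over a ball of $s$-Hölder copula densities has order $N^{-s/(1-s)}$ for $s<1$. For Lipschitz densities it is $\exp\{-\Theta(N^2/\log N)\}$ if $d=2$, and $\exp\{-\Theta(N^{d/(d-1)})\}$ if $d\ge3$. For $s>1$ it is zero from a finite $N$ on. The lower bounds hold however the trees are grown and weighted. The upper bounds are existence results.

*Keywords:* Bagging, Birkhoff's theorem, CORT, Mixtures of uniform distributions, Piecewise linear copula.

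## 1. Introduction

An estimate of a copula density should have uniform margins, which general-purpose density estimators do not guarantee. Checkerboard approximations [9] obtain them from a regular grid. Laverny, Masiello, Maume-Deschamps and Rullière [7] replace the grid by a data-driven tree, adapting the density estimation trees of [13]. They then enrich the model by mixing many copula trees into a CORT forest. We ask how much this mixing can achieve when each tree has at most $N$ leaves.

The question arises only because every tree must itself be a copula. The uniform density on a box is a tree with at most $2d+1$ leaves, and mixtures of these are dense among all densities. In a copula tree, however, a leaf of width $w$ carries mass at most $w$. The best general bound that we know comes from Birkhoff's theorem [2] and its analogue for transportation polytopes (see [12] for their use with copulas). A checkerboard with $m$ intervals per direction is a mixture of copulas with at most $dm$ occupied cells. For $s$-Hölder densities with $s\le1$, this gives the error $N^{-s}$, against $N^{-s/d}$ for a single tree.

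We show that $N^{-s}$ is not optimal and find the true rates. The main step is a version of Birkhoff's theorem that needs no grid: if a copula density is a positive combination of boxes with total surface area $v$, then it is a limit of forests with $O(d^3v)$ leaves per tree. Conversely, limits of forests with $N$ leaves per tree have area at most $dN$. For fixed $d\ge2$, this leads to the following errors.

| Copula density | Best $L^1$ error with $N$ leaves per tree |
|---|---|
| $s$-Hölder, $s<1$ (worst case) | $\Theta(N^{-s/(1-s)})$ |
| Lipschitz, $d=2$ (worst case) | $\exp\{-\Theta(N^2/\log N)\}$ |
| Lipschitz, $d\ge3$ (worst case) | $\exp\{-\Theta(N^{d/(d-1)})\}$ |
| $s$-Hölder, $s>1$ | $0$ for $N$ large |
| Gaussian, nonsingular, not independence | $\exp\{-\Theta(N^2)\}$ |
| Clayton, positive parameter | $\exp\{-\Theta(N)\}$ |

The exponent depends on the dimension only at the Lipschitz threshold. No positive lower bound on the density is assumed.

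Mixtures of uniform laws on boxes have been studied as a shape constraint [11]. They also appear in the dyadic decomposition of Li and El Gamal [8], whose cost is an entropy and whose components have no prescribed margins. Our Proposition 3 uses the product correction of [1]. The Lipschitz case relies on Dorronsoro's estimate [4]. Its lower bound uses spikes at many scales, as in the Fang–Jones example on affine approximation in the uniform norm [5], and a truncation in the spirit of [3].

Section 2 introduces the area of a density, and Section 3 proves that it determines the size of the trees. Section 4 derives the rates for smooth densities and their consequence for estimation. Section 5 treats parametric families, and Section 6 concludes. One construction is deferred to the appendix.

## 2. Forests and stacks of boxes

### 2.1. Definitions

Let $d\ge2$, let $\mathbb I=[0,1]^d$, and let $\lambda$ be Lebesgue measure. A *box* is a product $B=B_1\times\dots\times B_d$ of intervals of positive length, contained in $\mathbb I$ unless stated otherwise. Null sets are ignored, and $\|\cdot\|$ is the maximum norm on $\mathbb R^d$. We write $g^{(j)}$ for the $j$th margin of a function $g$. A *copula density* is a nonnegative function whose margins all equal $1$.

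**Definition 1** (Copula trees and forests). A tree is obtained from $\mathbb I$ by finitely many simple splits [7, Definition 5]. Each split cuts one leaf at one point, in a nonempty set of directions. A *copula tree* is a copula density that is constant on the leaves of a tree. Let $\mathcal F_N$ be the set of finite convex combinations of copula trees with at most $N$ leaves each, and put
$$e_N(c)_p=\inf_{f\in\mathcal F_N}\|f-c\|_p .$$

**Definition 2** (Stacks and area). The area of a box is half the measure of its boundary:
$$A(B)=\sum_{j=1}^d\frac{\lambda(B)}{|B_j|}.$$
A *stack* is a representation $g=\int \mathbf 1_B\,\mu(dB)$, where $\mu$ is a positive measure on boxes. Its area is $\int A\,d\mu$, and it is *finite* if $\mu$ has finite support. We denote by $V(g)$ the infimum of the areas of stacks representing $g$, with $\inf\emptyset=\infty$.

The area of a box increases with the box, and every stack representing a density has area at least $d$. The $j$th margin of $a\mathbf 1_B$ equals $a\lambda(B)/|B_j|$ on $B_j$. We call this number its *height in direction $j$*. The area of a finite stack is thus $v=v_1+\dots+v_d$, where $v_j$ is the sum of the heights in direction $j$.

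### 2.2. Properties

**Proposition 1** (Area of a forest). *Every $f\in\mathcal F_N$ is a finite stack of area at most $dN$.*

**Proof.** The margins of a copula tree equal $1$, so each leaf has height at most $1$ in each direction. Convex combinations preserve the resulting bound. ∎

This argument does not use the tree structure. All our lower bounds therefore hold for arbitrary partitions into boxes.

**Proposition 2** (Latent variable models). *Let $g(u)=\int\prod_jq_{j,z}(u_j)\,\nu(dz)$, where $\nu$ is a positive measure and the $q_{j,z}$ are bounded unimodal densities on $[0,1]$. Then $g$ is a stack of area $\int\sum_j\sup q_{j,z}\,\nu(dz)$.*

**Proof.** Write $q_{j,z}=\int_0^{\sup q_{j,z}}\mathbf 1\{q_{j,z}>t\}\,dt$ and expand the product. The level sets are intervals, and their lengths integrate to $1$. ∎

**Proposition 3** (Completion of the margins). *Let $g$ be a finite stack of area $v$. Suppose that $\delta_j=1-g^{(j)}\ge0$ for all $j$ and that $\eta=1-\int g>0$. Then*
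$$g(u)+\eta^{1-d}\prod_j\delta_j(u_j)$$
*is a copula density, and it is a finite stack of area at most $2v+d$.*

**Proof.** Each $\delta_j$ has integral $\eta$, so the margins equal $1$. Extended by zero to $\mathbb R$, the step function $\delta_j$ has variation at most $2+2v_j$. Splitting its level sets into intervals writes it as a positive combination of indicators of intervals, with coefficients summing to at most $1+v_j$. Expanding the product gives a finite stack of area at most $\sum_j(1+v_j)$. ∎

## 3. Decomposition into small trees

### 3.1. Finite stacks

The next result is a converse to Proposition 1. It allows arbitrarily many boxes, of arbitrary sizes and positions.

**Proposition 4** (Decomposition). *If a copula density $c$ is a finite stack of area $v$, then $c\in\mathcal F_N$ for every $N\ge64d^3v$.*

**Proof.** We choose a grid adapted to the stack, sample few boxes, restore the margins without bias, and then form trees.

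*Step 1: the grid.* Fix a direction $j$. For each box of the stack, put a mass equal to its height at both ends of its $j$th side. The total mass is $2v_j$. Cut $[0,1]$ at the points where the cumulative mass reaches a multiple of $1/d$. This gives at most $2dv_j+1$ intervals, each with mass at most $1/d$ in its interior. Since $v\ge d\ge2$, the number $m$ of intervals over all directions satisfies
$$m\le 2dv+d\le\tfrac52dv.$$

Cutting every box along this grid gives $c=\sum_{i=1}^Ma_i\mathbf 1_{P_i}$, where each piece $P_i$ lies in one cell. Call a piece *$j$-full* if its $j$th side is a whole grid interval, and *$j$-partial* otherwise.

For $x\in[0,\infty)^M$, consider the stack $\sum_ix_i\mathbf 1_{P_i}$ and a grid interval $I$ in direction $j$. Among the pieces whose $j$th side lies in $I$, let $F_{j,I}(x)$ be the total height of the $j$-full ones, and $H_{j,I}(x)$ that of the $j$-partial ones. Let $\rho_j^x$ be the $j$th margin of the $j$-partial pieces. On $I$, the $j$th margin of the stack is $F_{j,I}(x)+\rho^x_j$, and $0\le\rho_j^x\le H_{j,I}(x)$.

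A box produces $j$-partial pieces in $I$ only if its $j$th side has an end in the interior of $I$. The heights of these pieces add up to the height of the box. Hence, writing $F_{j,I}=F_{j,I}(a)$,
$$H_{j,I}(a)\le\frac1d,\qquad F_{j,I}+\rho_j^a=1\ \text{ on }I,\qquad \frac12\le F_{j,I}\le1. \tag{1}$$

*Step 2: sampling.* Let $\mathcal P$ be the set of $x\ge0$ such that, for all $(j,I)$,
$$F_{j,I}(x)=F_{j,I},\qquad H_{j,I}(x)=H_{j,I}(a),\qquad \int_I\rho_j^x=\int_I\rho_j^a .$$
This is a bounded polytope containing $a$ and defined by $3m$ linear equations. Its vertices have at most $3m$ nonzero coordinates. Let $X,X'$ be independent random vertices with mean $a$.

*Step 3: restoring the margins.* For $y\in\mathcal P$, define on each interval $I$
$$r_j^y=\frac{\rho_j^a-\rho_j^y}{F_{j,I}}=\frac{1-\rho_j^y}{F_{j,I}}-1 .$$
This function has integral zero on each $I$, and (1) gives $r_j^y\ge-\rho^y_j\ge-1/d$. For $x,y\in\mathcal P$, the function
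$$T(x,y)(u)=\sum_ix_i\mathbf 1_{P_i}(u)\Big(1+\sum_{j:\ P_i\text{ is }j\text{-full}}r_j^y(u_j)\Big)$$
is therefore nonnegative.

We compute its $k$th margin. A term containing $r_j^y$ with $j\ne k$ contributes zero, because $r_j^y$ is integrated over a whole grid interval. On an interval $I$ in direction $k$, the other terms give
$$F_{k,I}+\rho_k^x+F_{k,I}\,r_k^y=1+\rho_k^x-\rho_k^y .$$
It follows that
$$f=\tfrac12\{T(X,X')+T(X',X)\}$$
is always a copula density. Moreover, $T$ is linear in $x$ and affine in $y$, and $r^a_j=0$. By independence, $\mathbb Ef=T(a,a)=c$.

*Step 4: the trees.* Refine the grid by the ends of the at most $6m$ pieces used by $X$ or $X'$. The refined grid has $G\le m+12dm$ intervals over all directions, and $f$ is constant on its cells. The copula densities constant on these cells form a polytope defined by $G$ equations and nonnegativity. Thus $f$ is a convex combination of copula densities with at most $G$ occupied cells each.

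To isolate these cells, cut in direction $1$ at both ends of every occupied interval. Inside each occupied slab, do the same in direction $2$, and so on. Each direction takes at most $2G$ one-dimensional splits. The number of leaves is at most
$$2dG+1\le 25d^2m+1\le64d^3v .$$
Since $(X,X')$ takes finitely many values, $c\in\mathcal F_N$. ∎

### 3.2. General densities

**Corollary 1** (From minorants to forests). *Let $c$ be a copula density, let $g\le c$ be a stack of area at most $v$, and let $N\ge64d^3(2v+d)$.*

1. *We have $e_N(c)_1\le2(1-\int g)$.*
2. *If the stack is finite and $c-g\le\varepsilon$ with $0<\varepsilon<1$, then $e_N(c)_\infty\le(2^d+1+\|c\|_\infty)\,\varepsilon$.*

**Proof.** For a finite stack, Propositions 3 and 4 give an element of $\mathcal F_N$ above $g$. This proves the first claim, the case $\int g=1$ being immediate from Proposition 4.

For a general stack, replace each box by the largest box inside it with corners in $2^{-k}\mathbb Z^d$, discarding it if there is none. This gives finite stacks of area at most $v$ that increase to $g$ as $k\to\infty$.

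For the second claim, apply Proposition 3 to $(1-\varepsilon)g$. Then $\varepsilon\le\delta_j\le2\varepsilon$ and $\eta\ge\varepsilon$, so the added product is at most $2^d\varepsilon$. Also $0\le c-(1-\varepsilon)g\le(1+\|c\|_\infty)\varepsilon$. ∎

**Corollary 2** (Number of leaves per tree). *For a copula density $c$, let $N^*(c)\in\mathbb N\cup\{\infty\}$ be the least $N$ such that $e_N(c)_1=0$. Then*
$$\frac{V(c)}d\le N^*(c)\le200\,d^3\,V(c).$$
*The inequality $V(c)\le dN$ already holds if $c$ is a weak limit of elements of $\mathcal F_N$.*

**Proof.** For the upper bound, apply Corollary 1 with $g=c$ and $v$ close to $V(c)$, and use $V(c)\ge d$.

For the lower bound, let $f_n\in\mathcal F_N$ converge weakly to $c$. By Proposition 1, $f_n$ is a mixture of uniform laws on boxes, with a mixing probability $\nu_n$ satisfying $\int\sum_j|B_j|^{-1}d\nu_n\le dN$. Closed, possibly degenerate boxes form a compact set, so a subsequence of $(\nu_n)$ converges to some $\nu$. By lower semicontinuity, $\nu$ satisfies the same bound, and in particular it is carried by nondegenerate boxes. The uniform law depends weakly continuously on the box. Hence $c=\int\lambda(B)^{-1}\mathbf 1_B\,\nu(dB)$, a stack of area at most $dN$. ∎

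**Remark 1** (Splitting in every direction). The algorithm of [7] splits in several directions at once. If every split must use all $d$ directions, our $L^1$ upper bounds still hold, with $N$ multiplied by a constant depending on $d$.

Indeed, consider a density from Step 4, with cell masses $p_i$. View each grid interval as a circle, and give the cells above it disjoint arcs of lengths $p_i$. Rotate the circles uniformly and independently, and spread each mass $p_i$ uniformly over the product of its $d$ arcs. The result is a random copula density whose mean is the original one, and this mixture is an $L^1$ limit of finite ones.

On the grid formed by the ends of the arcs and of the intervals, each realization has at most $2^dG$ occupied cells, with at most $b=2^{d-1}$ in any slab. A node containing more than $b$ occupied cells is at least two slabs thick in every direction. It can therefore be split in all directions at a grid vertex so as to separate two of them. This happens at most $2^dG$ times. In each remaining node the density jumps across at most $2bd$ hyperplanes, so a subtree of depth $2bd$ represents it.

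## 4. Approximation of smooth densities

**Definition 3** (Hölder classes). Let $L>0$. For $0<s\le1$, let $\mathcal H(s,L)$ be the set of copula densities with $|c(u)-c(u')|\le L\|u-u'\|^s$ on $\mathbb I$. For $1<s\le2$, let it be the set of $c\in\mathcal H(1,L)$ whose gradient is $(s-1)$-Hölder with constant $L$. Put
$$\mathcal E_N(s,L)_p=\sup_{c\in\mathcal H(s,L)}e_N(c)_p .$$

The Lipschitz case involves two functions, which are inverse to each other up to constant factors:
$$\Delta_d(N)=\begin{cases}N^2/\log N,&d=2,\\ N^{d/(d-1)},&d\ge3,\end{cases}\qquad\Gamma_d(K)=\begin{cases}\sqrt{K\log K},&d=2,\\K^{1-1/d},&d\ge3.\end{cases}$$

**Proposition 5** (Optimal rates). *There is a constant $C=C(d,s,L)$ such that the following hold for all $1\le p\le\infty$ and $N\ge2$.*

1. *If $0<s<1$, then $C^{-1}N^{-s/(1-s)}\le\mathcal E_N(s,L)_p\le CN^{-s/(1-s)}$.*
2. *If $s=1$, then $e^{-C\Delta_d(N)}\le\mathcal E_N(1,L)_p\le Ce^{-\Delta_d(N)/C}$.*
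3. *If $1<s\le2$, then $\mathcal E_N(s,L)_p=0$ for $N\ge C$.*

It suffices to prove the lower bounds for $p=1$ and the upper bounds for $p=\infty$. For the upper bounds we may take $N$ large, because $1\in\mathcal F_1$ and $\|c-1\|_\infty\le L$.

In this section, the constants $C$, $\kappa>0$ and those hidden in $\lesssim$ may depend on $d,s,L$. In Propositions 6 and 7 and in the appendix they depend on $d$ only. A dyadic cube of *level* $k$ has side $2^{-k}$, and $Q^+$ is the parent of $Q$.

### 4.1. Below the Lipschitz threshold

**Proof of Proposition 5.1.** Let $g_k$ equal the infimum of $c$ on each dyadic cube of level $k$. Then $g_0\le1$ and $0\le g_k-g_{k-1}\le L2^{-(k-1)s}$. The cubes of level $k$ have total area $d2^k$. Thus $g_K$ is a finite stack of area $\lesssim2^{K(1-s)}$, and $0\le c-g_K\le L2^{-Ks}$. Corollary 1, with $2^{K(1-s)}$ a small multiple of $N$, gives the upper bound.

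For the lower bound, let
$$\phi(u)=\prod_j\cos(2\pi mu_j),\qquad c=1+\kappa m^{-s}\phi. \tag{2}$$
For small $\kappa$, this density belongs to $\mathcal H(s,L)$ for every integer $m\ge1$. Integrating first in $u_1$ gives $|\int_B\phi|\le A(B)/(\pi m)$. By Proposition 1, every $f\in\mathcal F_N$ satisfies
$$\|c-f\|_1\ge\int\phi\,(c-f)\ge\kappa2^{-d}m^{-s}-\frac{dN}{\pi m}.$$
Take $m=\lceil CN^{1/(1-s)}\rceil$ with $C$ large. ∎

**Remark 2** (Total number of leaves). Mixing reduces the size of each tree, but it does not improve the rate in terms of the total number of leaves. Let $f$ have $T$ trees with $N$ leaves each, let $s\le1$, and take $m=\lceil(2^{d+1}TN)^{1/d}\rceil$ in (2). At least half of the grid cells $Q$ of side $1/m$ have no corner of a leaf in their interior. Every leaf meeting such a cell spans it in some direction, so $\int_Q\phi f=0$. Summing $\int_Q\phi\,(c-f)$ over these cells gives $\|c-f\|_1\gtrsim(TN)^{-s/d}$.

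### 4.2. Affine minorants

A nonnegative affine function $P$ on a cube $Q$ is the sum of its minimum and of $d$ nonnegative monotone functions of one coordinate. Taking level sets shows that $P\mathbf 1_Q$ is a stack with
$$\text{area}\le A(Q)\sup_QP. \tag{3}$$
Rounding these functions down gives finite stacks below $P\mathbf 1_Q$, uniformly as close to it as we wish, that satisfy the same bound.

**Proposition 6** (Increasing affine minorants). *Let $h$ be Lipschitz on $\mathbb I$, let $M=\|\nabla h\|_\infty$, and let $K\ge1$. There are a number $S\ge0$ and affine functions $P_Q$, indexed by the dyadic cubes of levels $0\le k\le K$, with the following properties.*

*(a) On $Q$ we have $0\le h-P_Q\lesssim M2^{-k}$. Also $\|P_{\mathbb I}\|_\infty\lesssim\|h\|_\infty+S+M2^{-K}$.*

*(b) For $k\ge1$ we have $P_Q\ge P_{Q^+}$ on $Q$, and $\sum_{Q\ne\mathbb I}A(Q)\sup_Q(P_Q-P_{Q^+})\lesssim S$.*

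*(c) Let $\omega_2(\tau)=\sqrt{\log(1/\tau)}$, and $\omega_d(\tau)=\tau^{1/d-1/2}$ for $d\ge3$. For all $0<\tau\le1/2$,*
$$S\lesssim KM\tau^{1/d}+\sqrt K\,\|\nabla h\|_2\,\omega_d(\tau).$$

*(d) If $\nabla h$ is $\gamma$-Hölder with constant $L$, where $0<\gamma\le1$, then $S\lesssim L/\gamma$.*

**Proof.** Let $\pi_Q$ be the $L^2(Q)$ projection of $h$ onto affine functions. For $k\ge1$, let $b_k$ be the step function equal to $2^k\sup_Q|\pi_Q-\pi_{Q^+}|$ on each cube $Q$ of level $k$. For affine functions on a cube, the supremum norm and the root mean square are comparable. Hence $\sup_Q|h-\pi_Q|\lesssim M2^{-k}$ and $b_k\lesssim M$.

We also have
$$\sum_{k\ge1}\|b_k\|_2^2\lesssim\sum_{k\ge0}4^k\sum_{Q\text{ of level }k}\|h-\pi_Q\|_{L^2(Q)}^2\lesssim\|\nabla h\|_2^2. \tag{4}$$
The first inequality holds because $\pi_Q-\pi_{Q^+}$ is the projection of $h-\pi_{Q^+}$ on $Q$. The second is the $L^2$ case of Dorronsoro's estimate [4], which can be seen as follows. Expand $h$ in the orthonormal cosine basis, with coefficients $\hat h_n$, and apply the second-order Poincaré inequality to the frequencies $\|n\|\le2^k$. The inner sum is then $\lesssim\sum_n\hat h_n^2\min(1,16^{-k}\|n\|^4)$. Summing over $k$ gives $\sum_n\|n\|^2\hat h_n^2\lesssim\|\nabla h\|_2^2$.

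Let $\varepsilon\lesssim M2^{-K}$ be the maximum of $\sup_Q|h-\pi_Q|$ over the cubes of level $K$. For $Q$ of level $k$, define
$$o_Q=\sum_{l=k+1}^K2^{-l}\max_Qb_l,\qquad P_Q=\pi_Q-o_Q-\varepsilon,$$
and put
$$S=\sum_{k=0}^{K-1}\ \sum_{Q\text{ of level }k}2^k\lambda(Q)\,o_Q .$$
We have $o_{Q^+}-o_Q\ge\sup_Q|\pi_Q-\pi_{Q^+}|$. Therefore $0\le P_Q-P_{Q^+}\le2o_{Q^+}$ on $Q$, which gives (b). At level $K$ we have $P_Q\le h$, and by monotonicity this holds at every level. Then (a) follows from $o_Q\lesssim M2^{-k}$ and $o_{\mathbb I}\le S$.

Writing $i=l-k$, we have
$$S=\sum_{l=1}^K\sum_{i=1}^l2^{-i}\sum_{Q\text{ of level }l-i}\lambda(Q)\max_Qb_l. \tag{5}$$
In particular $S\le\sum_l\|b_l\|_\infty$. Under the hypothesis of (d), Taylor's formula gives $b_l\lesssim L2^{-l\gamma}$, and (d) follows.

For (c), let $b_l^*$ be the decreasing rearrangement of $b_l$ on $(0,1)$. In each cube of level $l-i$, choose one cube of level $l$ on which $b_l$ is largest. The chosen cubes have total measure $2^{-id}$, so the innermost sum in (5) is at most $2^{id}\int_0^{2^{-id}}b_l^*$. Summing over $i$ gives
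$$S\le2\sum_{l=1}^K\int_0^1b_l^*(t)\,t^{1/d-1}dt .$$
Use $b_l^*\lesssim M$ on $(0,\tau)$ and the Cauchy–Schwarz inequality on $(\tau,1)$. This yields
$$S\lesssim KM\tau^{1/d}+\omega_d(\tau)\sum_{l\le K}\|b_l\|_2,$$
and (4) gives (c). ∎

**Proof of the upper bounds in Proposition 5.2 and 5.3.** Apply Proposition 6 to $h=c$, with $K\ge2$. Call a cube *active* if $P_Q\ge0$ on $Q$. The children of an active cube are active. If a cube of level $k$ is inactive, then (a) gives $c\lesssim2^{-k}$ at some point of it, and hence on all of it.

Let $g=P_Q$ on the active cubes of level $K$, and $g=0$ elsewhere. Then $0\le c-g\lesssim2^{-K}$, and
$$g=\sum_{Q\text{ maximal active}}P_Q\mathbf 1_Q+\sum_{Q:\ Q^+\text{ active}}(P_Q-P_{Q^+})\mathbf 1_Q .$$
By (3) and (b), the second sum is a stack of area $\lesssim S$. If $\mathbb I$ is active, the first sum has area at most $d\|c\|_\infty$. Otherwise every maximal active cube has an inactive parent. On such a cube of level $k$ we have $P_Q\le c\lesssim2^{-k}$, so its term has area $\lesssim\lambda(Q)$. These cubes are disjoint, so the first sum has area $\lesssim1$ in both cases.

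After rounding down, we obtain a finite stack of area $\lesssim1+S$, below $c$ and within $C2^{-K}$ of it.

If $s=1$, then (c) with $\tau=1/K$ gives $S\lesssim\Gamma_d(K)$. Apply Corollary 1 with $K$ a small multiple of $\Delta_d(N)$. If $s>1$, then (d) bounds $S$ independently of $K$. Apply Corollary 1 with $N$ fixed and let $K\to\infty$. ∎

### 4.3. The lower bound at the Lipschitz threshold

The test function in (2) only shows that forests have bounded variation. Every Lipschitz density has that property, so the case $s=1$ needs a different test. The following one is bounded on boxes from one side only, and so it uses the positivity of the weights.

**Proposition 7** (A one-sided test function). *For every sufficiently large $K$, there are functions $\phi$ and $g$ on $\mathbb I$, with $g$ Lipschitz, such that*
$$\int_B\phi\le C\,A(B)\ \text{ for all boxes }B,\qquad\Big|\int_{\mathbb I}\phi\Big|\le C,\qquad\|\phi\|_\infty\le e^{CK},$$
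$$\|g\|_\infty+\|\nabla g\|_\infty\le C,\qquad\int\phi g\le-\kappa\,\Gamma_d(K).$$

The construction is given in the appendix.

**Proof of the lower bound in Proposition 5.2.** Define
$$c(u)=1-\theta\Big(g(u)-\sum_jg^{(j)}(u_j)+(d-1)\int g\Big).$$
Its margins equal $1$, and $c\in\mathcal H(1,L)$ for a small $\theta=\theta(d,L)>0$.

The integrals of $\phi$ over $\{u_j>t\}$ and over $\{u_j\le t\}$ are both bounded above, and their sum is bounded. Both are therefore bounded in absolute value. Writing
$$g^{(j)}(u_j)=g^{(j)}(0)+\int_0^1(g^{(j)})'(t)\,\mathbf 1\{u_j>t\}\,dt$$
gives $|\int\phi\,g^{(j)}|\lesssim1$. Hence $\int\phi c\ge\theta\kappa\Gamma_d(K)-C$.

By Proposition 1, $\int\phi f\le CN$ for all $f\in\mathcal F_N$. If $K$ is a large multiple of $\Delta_d(N)$, then $\int\phi\,(c-f)\ge1$. Thus $\|c-f\|_1\ge e^{-CK}$. ∎

**Corollary 3.** *Some Lipschitz copula density is not a weak limit of elements of $\mathcal F_N$ for any $N$.*

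**Proof.** Suppose the contrary. By Corollary 2, the $L^1$ closures $\overline{\mathcal F}_N$ cover the compact convex set $\mathcal H(1,1)$. By Baire's theorem, one of them contains a relative neighbourhood of some $c_0$. For a small $t>0$, it contains $(1-t)c_0+tc$ for all $c\in\mathcal H(1,1)$. After increasing $N$, it also contains $(1-t)(2-c_0)+t$, which belongs to $\mathcal H(1,1)$. By convexity it contains every $1+t(c-1)/2$, that is, all of $\mathcal H(1,t/2)$. This contradicts Proposition 5.2. ∎

### 4.4. Estimation

**Corollary 4** (Minimax risk). *Let $0<s\le1$, and observe $n$ independent draws from $c\in\mathcal H(s,L)$. Taking the infimum over estimators with values in $\mathcal F_N$, we have, uniformly in $n$ and $N$,*
$$\inf_{\hat f}\sup_{c\in\mathcal H(s,L)}\mathbb E\|\hat f-c\|_1\asymp n^{-s/(2s+d)}+\mathcal E_N(s,L)_1 .$$
*The smallest $N$ attaining the rate $n^{-s/(2s+d)}$ has order $n^{(1-s)/(2s+d)}$ if $s<1$, and order $\Gamma_d(\log n)$ if $s=1$.*

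**Proof.** The risk is at least $\mathcal E_N(s,L)_1$ by definition. The usual lower bound $n^{-s/(2s+d)}$ follows from Assouad's lemma [14], applied to perturbations of $1$ by disjoint bumps. Choosing each bump as a product of univariate functions with integral zero keeps the margins uniform.

For the upper bound, the regular histogram $\hat c$ with about $n^{1/(2s+d)}$ intervals per direction has risk $\lesssim n^{-s/(2s+d)}$. In a countable dense subset of $\mathcal F_N$, choose the first $\hat f$ that is within $1/n$ of minimizing the distance to $\hat c$. Then
$$\|\hat f-c\|_1\le2\|\hat c-c\|_1+e_N(c)_1+1/n.$$
The last assertion follows from Proposition 5. ∎

By Remark 2, a single tree needs at least of order $n^{d/(2s+d)}$ leaves to attain the same rate.

## 5. Investigation of parametric families

The Farlie–Gumbel–Morgenstern and Frank densities are smooth on the closed cube, so Proposition 5.3 applies to them. We now consider unbounded densities, including the Clayton family used in the experiments of [7]. In this section, constants depend on the copula.

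For an interval $I$, let $c^I=|I|^{-1}\int_Ic\,du_1$ be the conditional density of the other coordinates given $U_1\in I$.

**Proposition 8** (Variation of conditional densities). *For a copula density $c$ and disjoint intervals $I_1,\dots,I_m$ listed in monotone order,*
$$\sum_{i<m}\|c^{I_{i+1}}-c^{I_i}\|_1\le2N+\frac{2\,e_N(c)_1}{\min_i|I_i|}.$$

**Proof.** For a leaf $\ell$, the sequence $|\ell_1\cap I_i|/|I_i|$ is unimodal with values in $[0,1]$, so its variation is at most $2$. The leaf has height at most $1$ in direction $1$. The left side is therefore at most $2N$ for a copula tree, and by convexity for every $f\in\mathcal F_N$. Finally, $\sum_i\|c^{I_i}-f^{I_i}\|_1\le\|c-f\|_1/\min_i|I_i|$. ∎

**Proposition 9** (Gaussian and tail dependent copulas).

1. *For a Gaussian copula whose correlation matrix is nonsingular and different from the identity, $e^{-CN^2}\le e_N(c)_1\le Ce^{-N^2/C}$.*
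2. *If a copula density satisfies $\liminf_{t\downarrow0}\Pr(U_1\le t,U_2\le t)/t>0$, then $e_N(c)_1\ge e^{-CN}$.*
3. *For a Clayton copula with parameter $\theta>0$, $e^{-CN}\le e_N(c)_1\le Ce^{-N/C}$.*

**Proof.** 1. Write $U_j=\Phi(X_j)$, and assume that $X_1$ and $X_2$ have correlation $\rho\ne0$. Let $I_i=\Phi((iD,iD+1])$. Given $U_1\in I_i$, the variable $X_2$ is a centred Gaussian variable plus a term within $1$ of $\rho iD$. For a large fixed $D$, consecutive conditional densities are therefore at $L^1$ distance at least $1$. Proposition 8 with $m=2N+3$ gives $e_N(c)_1\ge\min_i|I_i|\ge e^{-CN^2}$.

For the upper bound, let $0<\sigma^2<1$ be smaller than the least eigenvalue of the correlation matrix. Write $X=Z+\sigma\zeta$, with $\zeta$ standard normal and independent of the Gaussian vector $Z$. Given $Z=z$, the $U_j$ are independent, with densities
$$\sigma^{-1}\exp\Big\{\frac{x^2}2-\frac{(x-z_j)^2}{2\sigma^2}\Big\},\qquad x=\Phi^{-1}(u_j).$$
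These are unimodal, with maxima $\sigma^{-1}\exp\{z_j^2/(2-2\sigma^2)\}$. Since $Z_j$ has variance $1-\sigma^2$, Proposition 2 shows that the part of the mixture with $\|Z\|\le r$ is a stack of area $\lesssim r$. The missing mass is at most $2de^{-r^2/2}$. Apply Corollary 1 with $r$ a small multiple of $N$.

2. Suppose that $\Pr(U_1\le t,U_2\le t)\ge\gamma t$ for $t\le t_0$. Put $q=\gamma/6$ and $I_i=(q^{i+1}t_0,q^it_0]$. Uniformity of the margins gives
$$\Pr(U_2\in I_{i+1}\mid U_1\in I_{i+1})\ge\gamma-2q,\qquad\Pr(U_2\in I_{i+1}\mid U_1\in I_i)\le q .$$
Consecutive conditional densities are thus at distance at least $\gamma$. Apply Proposition 8 with $m=1+\lceil(2N+2)/\gamma\rceil$.

3. The lower tail dependence coefficient is $2^{-1/\theta}$, so part 2 gives the lower bound. In the frailty representation [10], $Z$ has a Gamma law of shape $1/\theta$. Given $Z=z$, the $U_j$ are independent, with density
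$$\theta z\,u^{-\theta-1}\exp\{-z(u^{-\theta}-1)\}.$$
As a function of $y=u^{-\theta}\ge1$, this is log-concave, with maximum $\lesssim z+z^{-1/\theta}$. For $0<\delta<1$, Proposition 2 shows that the part of the mixture with $Z>\delta$ is a stack of area $\lesssim1+\log(1/\delta)$. The missing mass is $\lesssim\delta^{1/\theta}$. Apply Corollary 1 with $\log(1/\delta)$ a small multiple of $N$. ∎

## 6. Conclusion

Up to factors polynomial in the dimension, the number of leaves that the trees of a copula forest need is the area of the target density. This area is bounded on Hölder balls of order $s>1$. It can be infinite for a Lipschitz density, and it is infinite for Gaussian copulas other than independence and for tail dependent copulas. Balancing area against accuracy gives the optimal rates.

The lower bounds apply to the CORT forest and to any other way of growing and weighting trees that are exact copulas. The upper bounds use specially constructed trees, possibly very many of them. We do not claim that bootstrap resampling and greedy splitting attain these bounds. Finding an efficient fitting procedure that does remains open.

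## Appendix. Proof of Proposition 7

We build $\phi$ from small, evenly spread holes at $K$ scales, and $g$ from spikes placed over the holes. Let $\beta=2^{-J}\le1/4$ be a parameter, to be chosen later.

*Step 1: the holes.* For an integer $n$, let $\epsilon_0,\dots,\epsilon_{J-1}$ be the binary digits of $n\bmod2^J$, starting from the least significant one. Let $\xi(n)=\sum_i\epsilon_i2^{-i-1}$ be the corresponding van der Corput point. For $n\in\mathbb Z^d$, with the convention $n_{d+1}=n_1$, define
$$H_n=\prod_{j=1}^d\big[n_j+\xi(n_{j+1}),\ n_j+\xi(n_{j+1})+\beta\big)\subset n+[0,1)^d.$$
Let $y_n$ be the centre of $H_n$, and put
$$\psi=1-\beta^{-d}\sum_n\mathbf 1_{H_n}.$$
This pattern has period $2^J$ in each coordinate. We claim that every box $B\subset\mathbb R^d$ with shortest side $w\ge1$ satisfies
$$\Big|\int_B\psi\Big|\lesssim\lambda(B)\,w^{-3/2}. \tag{6}$$

A unit cell contained in $B$ contributes $0$, and any cell contributes at most $1$ in absolute value. There are $\lesssim\lambda(B)/w^2$ cells cut by $B$ in two or more directions.

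The cells cut only in direction $j$ form $\lesssim\lambda(B)/(|B_j||B_{j+1}|)$ rows. In each row, $n_{j+1}$ runs over $q\le|B_{j+1}|$ consecutive integers and the other indices are fixed. With $E=(B_j-n_j)\cap[0,1)$, the row contributes
$$\sum_{n_{j+1}}\Big(|E|-\beta^{-1}\big|E\cap[\xi(n_{j+1}),\xi(n_{j+1})+\beta)\big|\Big).$$
Consider an aligned block of $2^i$ integers, with $i\le J$. It puts exactly one interval $[\xi,\xi+\beta)$ in each dyadic interval of length $2^{-i}$. Its contribution is therefore at most $2$ in absolute value, and it is zero if $i=J$. A row splits into aligned blocks of length $2^J$ and at most $2\log_2(2q)$ shorter aligned blocks. Each row thus contributes $\lesssim|B_{j+1}|^{1/2}$, which proves (6).

*Step 2: the test function.* Given shifts $z_1,\dots,z_K\in\mathbb R^d$, define on $\mathbb I$
$$\psi_k(u)=2^k\psi(2^ku-z_k),\qquad\phi=\sum_{k=1}^K\psi_k .$$
Let $B\subset\mathbb I$ have shortest side $w$. Use $\psi\le1$ when $2^kw<1$, and (6) otherwise. For every $\mathcal K\subset\{1,\dots,K\}$, we obtain
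$$\int_B\sum_{k\in\mathcal K}\psi_k\le\lambda(B)\Big(\sum_{2^kw<1}2^k+C\sum_{2^kw\ge1}2^k(2^kw)^{-3/2}\Big)\lesssim\frac{\lambda(B)}w\le A(B). \tag{7}$$
Consequently $\int\phi h\le CV(h)$ for every stack $h$, and the same holds for each partial sum of $\phi$. By (6), $|\int_{\mathbb I}\phi|\lesssim1$. Moreover,
$$\|\phi\|_1\lesssim2^K,\qquad\|\phi\|_\infty\le2^{K+1}\beta^{-d}.$$
Below, $1/\beta$ is at most polynomial in $K$, so $\phi$ has all the required properties.

*Step 3: the spikes.* Let $\chi:[0,\infty)\to[0,\beta]$ be nonincreasing and $1$-Lipschitz, with $\chi(\beta/2)\ge\beta/2$ and $\chi(1)=0$. Put $\alpha=\int_0^1t^{d-1}|\chi'(t)|\,dt$. The spike of level $k$ and index $n$ is
$$\sigma_{k,n}(u)=2^{-k}\chi\big(\|2^ku-z_k-y_n\|\big),\qquad u\in\mathbb I .$$
Its hole is $2^{-k}(H_n+z_k)$. At any point, at most $3^d$ spikes of a given level are nonzero.

The level sets of a spike are cubes intersected with $\mathbb I$. Hence it is a stack of area $\lesssim2^{-kd}\alpha$, and $2^k\int\sigma_{k,n}\lesssim2^{-kd}\alpha$. Apply (7) to $\phi-\psi_k$. For the remaining term $\psi_k$, use that $\sigma_{k,n}\ge2^{-k}\beta/2$ on its own hole, where $\psi_k=2^k(1-\beta^{-d})$, and that $\psi_k\le2^k$ elsewhere. This gives
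$$\int\phi\,\sigma_{k,n}\le2^{-kd}\Big(C\alpha-\frac\beta2\,\mathbf 1\{\text{its hole lies in }\mathbb I\}\Big). \tag{8}$$

*Step 4: the case $d\ge3$.* Take $\chi(t)=(\beta-t)_+$, so that $\alpha\le\beta^d$. Let $\beta$ be the largest power of $2$ with $K(4\beta)^d\le2^{-d-1}$.

We choose the shifts one after another, and keep $\lceil2^{kd-d-1}\rceil\le2^{kd}$ spikes at level $k$. Suppose that the earlier levels have been treated. Dilate the support of each kept spike by a factor $2$ about its centre. The union $W$ of the dilated supports has measure at most $K(4\beta)^d\le2^{-d-1}$.

If $z_k$ is uniform over a period, the expected number of centres of level $k$ in $[1/4,3/4]^d\setminus W$ is at least $2^{kd-d-1}$. Fix a shift for which there are at least that many, and keep the required number of these spikes. Their holes lie in $\mathbb I$, and their supports avoid those of the earlier levels.

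Let $g$ be the sum of the kept spikes. Different levels have disjoint supports, so $\|g\|_\infty+\|\nabla g\|_\infty\lesssim1$. For large $K$ we have $C\alpha\le\beta/4$. Summing (8) gives $\int\phi g\le-\kappa K\beta$, and $K\beta\asymp K^{1-1/d}$.

*Step 5: the case $d=2$.* Let $\beta$ be the largest power of $2$ not exceeding $\sqrt{\log K/K}$. Put $\Lambda=\log(1/\beta)\asymp\log K$, and take
$$\chi(t)=\beta\min\Big\{1,\frac{\log_+(1/t)}\Lambda\Big\}.$$
Then $\alpha\le\beta/\Lambda$ and $\int_0^1t\,\chi'(t)^2dt=\beta^2/\Lambda$.

Let $g_0$ be the sum of all spikes of levels $1,\dots,K$. At level $k$, there are $\lesssim4^k$ spikes that meet $\mathbb I$, and at least $(2^k-1)^2\ge4^{k-1}$ of them have their hole in $\mathbb I$. For large $K$ and any shifts, (8) gives
$$\int\phi g_0\le-\kappa\,\Gamma_2(K). \tag{9}$$
Also $\|g_0\|_\infty\lesssim1$ and $\|\nabla g_0\|_\infty\lesssim K$. It remains to reduce the Lipschitz constant.

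Choose the shifts independently and uniformly over a period. For fixed $u$, the gradient $\nabla g_0(u)$ is a sum of $K$ independent, uniformly bounded random vectors. They are centred, because the gradient of a periodic Lipschitz function has mean zero. Each has second moment $\lesssim\beta^2/\Lambda\lesssim1/K$. Hence the fourth moment of $\nabla g_0(u)$ is $\lesssim1$, and we can fix shifts for which $\|\nabla g_0\|_4\lesssim1$.

We now use Lipschitz truncation [6, Proposition A.1]. For every $g_0\in W^{1,2}(\mathbb I)$ and $R>0$, it provides a Lipschitz function $g$ such that $\|\nabla g\|_\infty\le CR$ and
$$R^2\lambda\{g\ne g_0\}+\|\nabla(g-g_0)\|_2^2\le C\int_{\{|\nabla g_0|>R\}}|\nabla g_0|^2 .$$
Here the right side is $\lesssim R^{-2}$, by the $L^4$ bound. For large $R$, the functions $g$ and $g_0$ agree somewhere, so $\|g\|_\infty\lesssim R$. Thus $h=g-g_0$ satisfies
$$\|h\|_\infty\lesssim R,\qquad\|\nabla h\|_\infty\lesssim K+R,\qquad\|\nabla h\|_2\lesssim1/R .$$

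Apply Proposition 6 to $h$, with depth $2K$ and $\tau=K^{-4}$. It gives $S\lesssim R+\Gamma_2(K)/R$. By (a), (b) and (3), the function $h$ is the sum of three terms:

- the affine function $P_{\mathbb I}$, with $\|P_{\mathbb I}\|_\infty\lesssim R+S$;
- a stack of area $\lesssim S$;
- a remainder bounded by $C(K+R)4^{-K}$.

The function $P_{\mathbb I}+\|P_{\mathbb I}\|_\infty$ is a stack of area $\lesssim R+S$. Using (7), $|\int\phi|\lesssim1$ and $\|\phi\|_1\lesssim2^K$, we conclude that
$$\int\phi h\le C\Big(R+\frac{\Gamma_2(K)}R\Big).$$
Fix $R$ so large that $C/R\le\kappa/4$, with $\kappa$ as in (9). For large $K$, we then have $\int\phi g\le-\kappa\Gamma_2(K)/2$ and $\|g\|_\infty+\|\nabla g\|_\infty\lesssim1$. ∎

## References

[1] J. Altschuler, J. Weed, P. Rigollet, Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration, Advances in Neural Information Processing Systems 30 (2017).

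[2] G. Birkhoff, Tres observaciones sobre el álgebra lineal, Univ. Nac. Tucumán Rev. Ser. A 5 (1946) 147–151.

[3] K. de Leeuw, J.-P. Kahane, Y. Katznelson, Sur les coefficients de Fourier des fonctions continues, C. R. Acad. Sci. Paris Sér. A 285 (1977) 1001–1003.

[4] J. R. Dorronsoro, A characterization of potential spaces, Proc. Amer. Math. Soc. 95 (1985) 21–31.

[5] X. Fang, The Cauchy integral of Calderón and analytic capacity, Ph.D. thesis, Yale University, 1990.

[6] G. Friesecke, R. D. James, S. Müller, A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity, Comm. Pure Appl. Math. 55 (2002) 1461–1506.

[7] O. Laverny, E. Masiello, V. Maume-Deschamps, D. Rullière, Dependence structure estimation using Copula Recursive Trees, J. Multivariate Anal. 185 (2021) 104776. arXiv:2005.02912.

[8] C. T. Li, A. El Gamal, Distributed simulation of continuous random variables, IEEE Trans. Inform. Theory 63 (2017). arXiv:1601.05875.

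[9] X. Li, P. Mikusiński, M. D. Taylor, Strong approximation of copulas, J. Math. Anal. Appl. 225 (1998) 608–623.

[10] A. W. Marshall, I. Olkin, Families of multivariate distributions, J. Amer. Statist. Assoc. 83 (1988) 834–841.

[11] M. G. Pavlides, J. A. Wellner, Nonparametric estimation of multivariate scale mixtures of uniform densities, J. Multivariate Anal. 107 (2012) 71–89.

[12] E. Perrone, L. Solus, C. Uhler, Geometry of discrete copulas, J. Multivariate Anal. 172 (2019) 162–179.

[13] P. Ram, A. G. Gray, Density estimation trees, Proceedings of the 17th ACM SIGKDD Conference (2011) 627–635.

[14] A. B. Tsybakov, Introduction to Nonparametric Estimation, Springer, New York, 2009.
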